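# Root-$n$ causal inference at a single value of a continuous mark

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a failure time carries a continuous mark, nonparametric estimators of a mark-specific treatment effect smooth over neighboring marks and converge more slowly than $n^{-1/2}$. We show that this loss disappears when the marks act as smoothly dependent competing causes. We specify the copula of the potential failure times and leave their marginal distributions nonparametric. For a class of smooth Archimax copulas, we construct an estimator with no bandwidth. It is root-$n$ consistent and efficient at every mark, and converges as a process to a Gaussian limit. The reason is that the margins are recovered from the observable hazard by a forward parabolic equation. Smooth dependence is essential: a kink in the dependence kernel can make the root-$n$ rate unattainable. We also obtain simultaneous confidence bands and tests for global and heterogeneous effects.

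*Keywords:* Competing risks; Copula-graphic estimator; Parabolic Monge–Ampère equation; Potential outcomes.

## 1 Introduction

A preventive treatment may work against some strains of a pathogen and fail against others. When strains are described on a continuous scale, a trial almost surely contains no infection by the particular strain of interest. It is therefore usually accepted that inference about that strain needs either a parametric model for the effect or a slow rate of convergence.

### 1.1 Motivation and contributions

Motivated by the Antibody Mediated Prevention trials, Qu, Lv and Sun (2026) introduced the potential failure time $T(a,v)$ under treatment $a\in\{0,1\}$ and mark $v\in[0,1]$. They assume that the potential mark $V(a)$ is independent of $T(a,v)$ within each arm. The mean of $T(a,v)$ is then a regression function, which they estimate with a bandwidth $h$ at the rate $(nh)^{-1/2}$.

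Their motivation has two further features. A subject is at risk from many strains at once, and strains with similar marks have similar infection times. We impose both at the level of the individual subject. In particular, we let the marks compete:
$$
T(a)=\min_{v}T(a,v),\qquad V(a)=\arg\min_v T(a,v),\tag{1}
$$
taking the smallest minimizer in case of ties. For a follow-up time $L$, the targets are
$$
G_a(t,v)=\mathbb P\{T(a,v)>t\},\qquad \tau_a(v)=\int_0^L G_a(t,v)\,dt,\qquad \tau(v)=\tau_1(v)-\tau_0(v).
$$
Thus $\tau(v)$ is their mark-specific effect, restricted to the follow-up period.

Under (1), the observed mark is selected for having a short failure time, so independence is no longer a natural assumption. The usual substitute for finitely many risks is to specify a copula and vary it in a sensitivity analysis. This leads to the following question.

*If the potential failure times at a continuum of marks compete under a specified copula, how accurately can the effect at one given mark be estimated?*

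The problem appears harder than regression, since it adds a nonlinear inversion to the estimation of a bivariate hazard. We show that the answer can nevertheless be the parametric rate.

First, we prove that $\tau$ is identified under any copula generated by a continuous process. For a class of smooth copulas, we give a recursive estimator that solves one scalar equation per observed failure and has no tuning parameter.

Second, we prove that this estimator is asymptotically linear, uniformly over the closed interval $[0,1]$, with remainder $O_p(n^{-3/5}\log^2n)$. It obeys a functional central limit theorem at the rate $n^{-1/2}$ and is efficient. This is our main result. We complement it with a non-smooth copula under which no estimator attains this rate.

Third, we construct tests for global and heterogeneous effects. They detect departures that are large compared with $n^{-1/2}$ in the supremum norm.

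The copula assumption replaces the independence assumption of Qu, Lv and Sun. Neither model contains the other.

### 1.2 Related works

With continuous marks, root-$n$ inference is available for quantities integrated over the mark (Huang and Louis, 1998; Gilbert, McKeague and Sun, 2004) and for effects that are parametric in the mark (Juraska and Gilbert, 2013). Nonparametric inference at a single mark uses smoothing (Sun, Gilbert and McKeague, 2009; Qu, Lv and Sun, 2026). In mediation analysis, Deng et al. (2026) obtain root-$n$ limits for kernel-smoothed versions of controlled effects. Our target is not smoothed.

Latent margins are not identified without a dependence assumption (Tsiatis, 1975). Identification under a known copula is due to Zheng and Klein (1995) and Carrière (1995). Our recursion is a continuum version of Zheng and Klein's copula-graphic estimator. Rivest and Wells (2001) and de Uña-Álvarez and Veraverbeke (2013) give its limit theory for Archimedean copulas, and Lo and Wilke (2010) extend it to several risks. Gueye, Helali and Wade (2026) study two risks under max-stable dependence. In these works there are finitely many risks, each observed with positive probability. We know of no earlier limit theorem for the latent margin of one risk in a continuum.

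Our dependence model combines the spectral representation of de Haan (1984) with a frailty, which gives Archimax copulas (Capéraà, Fougères and Genest, 2000). Resnick and Roy (1991) used max-stable processes to model continuous choice. The static analogue of our inversion, from choice probabilities to utilities, is an optimal transport problem (Chiong, Galichon and Shum, 2016). Geometrically, our estimator erodes a set by small random caps. Calder and Smart (2020) derive a curvature flow as the limit of a different random erosion, convex hull peeling. Here we also need the fluctuations around the limit.

### 1.3 Organization of the article

Section 2 contains the identification result, the estimator, its limit theory and the lower bound. Section 3 develops the tests and ends with a toy example. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Main results

### 2.1 Identification and estimation

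Let $A$ be the treatment, $\pi_a=\mathbb P(A=a)$ and $(T,V)=(T(A),V(A))$. For a censoring time $C\le L$, put $Y=\min(T,C)$ and $\Delta=\mathbf 1(T\le C)$. The data are $n$ independent copies of $(Y,\Delta,\Delta V,A)$. Write $\mathcal S=(0,L]\times[0,1]$ and $p_a(t)=\mathbb P(Y\ge t\mid A=a)$. The mark-specific hazard and the total cumulative hazard are given by
$$
\lambda_a(t,v)\,dt\,dv=\mathbb P(T\in dt,V\in dv\mid T\ge t,A=a),\qquad H_a(t)=\int_0^t\!\!\int_0^1\lambda_a(s,v)\,dv\,ds.
$$

**Condition 1** (Identification). For $a=0,1$:

(i) Randomization: $A$ is independent of the potential failure times, and $\pi_a>0$.

(ii) Known copula: $T(a,v)=\inf\{t:\Lambda_a(t,v)\ge Z_a(v)\}$, where $Z_a$ is a positive process with continuous paths and a known law. The unknown function $\Lambda_a$ is jointly continuous and nondecreasing in $t$, with $\Lambda_a(0,v)=0$ and $\Lambda_a(\infty,v)=\infty$.

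(iii) Censoring: $C$ and $(T,V)$ are independent given $A$, and $p_a(L)>0$.

(iv) Positivity: given $A=a$, the law of $(T,V)$ is absolutely continuous on $\mathcal S$, with $\lambda_a\ge\lambda_{\min}>0$.

**Proposition 1.** *Under Condition 1, $\Lambda_a$ and $G_a$ are identified on $\mathcal S$. Hence $\tau(v)$ is identified for every $v\in[0,1]$.*

For estimation we use the following class of copulas.

**Condition 2** (Dependence). Each $Z_a$ has the law of
$$
Z(v)=\min_j\ \xi_j/K(v,U_j).\tag{2}
$$
Given a frailty $W>0$ with $\mathbb EW^3<\infty$, the points $(\xi_j,U_j)$ form a Poisson process of intensity $W$ on $(0,\infty)\times[0,1]$. The kernel $K$ is positive and infinitely differentiable on $[0,1]^2$, with
$$
\int_0^1K(v,x)\,dx=1,\qquad \partial_v\partial_x\log K(v,x)>0.
$$

Each point represents an exposure to a swarm of variants located around $U_j$. An example is $K(v,x)\propto\exp\{-\theta(v-x)^2/2\}$ with any $\theta>0$, a version of the storm model of Smith (1990). Small $\theta$ gives almost perfect dependence across marks. Large $\theta$ confines the dependence, given $W$, to nearby marks.

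Let $\Phi(s)=\mathbb Ee^{-sW}$, so that $G_a=\Phi(\Lambda_a)$. Let $\gamma$ be the derivative of the inverse function of $-\log\Phi$. If $W\equiv1$, then $\gamma\equiv1$. A subject survives to time $t$ exactly when no point lies on or below the curve
$$
b_a(t,x)=\max_v\Lambda_a(t,v)K(v,x).\tag{3}
$$

The estimator builds this curve one failure at a time. Let $R_a(t)$ be the number at risk in arm $a$, let $\widehat H_a$ be the Nelson–Aalen estimator, and put
$$
\delta_a(t)=\gamma\{\widehat H_a(t-)\}/R_a(t).
$$
Start from $\widehat b_a(0,\cdot)=0$ and keep $\widehat b_a$ constant between failures. At an observed failure $(Y_i,V_i)$ in arm $a$, set
$$
\widehat b_a(Y_i,x)=\max\{\widehat b_a(Y_i-,x),\ c_iK(V_i,x)\},\tag{4}
$$
where $c_i$ is the unique number for which the area under the curve increases by $\delta_a(Y_i)$. Finally, define
$$
\widehat\Lambda_a(t,v)=\min_x\frac{\widehat b_a(t,x)}{K(v,x)},\qquad \widehat G_a=\Phi(\widehat\Lambda_a),\qquad \widehat\tau(v)=\int_0^L\{\widehat G_1(t,v)-\widehat G_0(t,v)\}\,dt.
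$$

### 2.2 Asymptotic properties

**Condition 3** (Smoothness). On $\mathcal S$, the function $\log\{\Lambda_a(t,v)/t\}$ and each of its derivatives with respect to $(\log t,v)$ are bounded.

This holds if $\Lambda_a$ is smooth on $[0,L]\times[0,1]$ and $\partial_t\Lambda_a>0$. Put $f_a(t,v)=\gamma\{H_a(t)\}\lambda_a(t,v)$, which is determined by the observed law. The next lemma links it to the latent margins.

**Lemma 1.** *Under Conditions 1–3 and for $0<t\le L$, the maximum in (3) is attained at a unique $v=\nu_a(t,x)$. The map $\nu_a(t,\cdot)$ is an increasing diffeomorphism of $[0,1]$. Its inverse $X_a(t,\cdot)$ satisfies*
$$
\partial_v\{\Lambda_a(t,v)K(v,x)\}\big|_{x=X_a(t,v)}=0,\qquad \partial_t\Lambda_a\cdot K(v,X_a)\cdot\partial_vX_a=f_a.\tag{5}
$$

In particular, the absence of atoms of $V$ at $0$ and $1$ fixes $\partial_v\log\Lambda_a$ at these two points. In the interior, positivity imposes only inequalities on $\Lambda_a$.

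Since $\partial_vX_a$ involves $\partial_v^2\Lambda_a$, system (5) is a parabolic equation of Monge–Ampère type (compare Krylov, 1976). Drop the index $a$ for the moment, and let
$$
g(t,x)=\frac{f(t,v)}{\partial_v\partial_x\log K(v,x)}\bigg|_{v=\nu(t,x)}.
$$
To first order, a change $\dot f$ in $f$ produces a change $\dot b$ in $b$ that solves
$$
\partial_t\dot b=\partial_x\{g\,\partial_x(\dot b/b)\}+\dot f(t,\nu)\,\partial_x\nu,\qquad \partial_x(\dot b/b)=0\ \text{ at }x=0,1.\tag{6}
$$
This suggests the rate. Sampling error acts like $n^{-1/2}$ times a white noise in $(t,v)$. In one space dimension, a heat equation driven by white noise has a continuous solution (Walsh, 1986).

**Theorem 2.** *Under Conditions 1–3,*
$$
\sup_{(t,v)\in\mathcal S}|\widehat G_a(t,v)-G_a(t,v)|=O_p(n^{-1/2}\log^2n).
$$

For $\widehat\tau$ the logarithm disappears. Let $\Gamma(s,y;t,x)$ be the transition density of the diffusion on $[0,1]$ that is reflected at the end points and has generator
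$$
\mathcal A(t)\phi=b^{-1}\partial_x(g\,\partial_x\phi).
$$
With $\omega(t,v)=\Phi'\{\Lambda(t,v)\}/K\{v,X(t,v)\}$, define
$$
\begin{aligned}
\psi^v(s,z)&=\int_s^L\omega(t,v)\,\Gamma\{s,X(s,z);t,X(t,v)\}\,dt,\\
\chi^v(s,z)&=\gamma\{H(s)\}\psi^v(s,z)+\int_s^L\!\!\int_0^1\gamma'\{H(t)\}\psi^v(t,z')\lambda(t,z')\,dz'\,dt.
\end{aligned}
$$
Now restore the index $a$. Let $N_i$ put mass $\Delta_i$ at $(Y_i,V_i)$, and set
$$
\begin{aligned}
M_i(ds,dz)&=N_i(ds,dz)-\mathbf 1(Y_i\ge s)\lambda_{A_i}(s,z)\,ds\,dz,\\
\vartheta_i(v)&=\frac{2A_i-1}{\pi_{A_i}}\iint_{\mathcal S}\frac{\chi^v_{A_i}(s,z)}{p_{A_i}(s)}\,M_i(ds,dz).
\end{aligned}
$$

**Theorem 3.** *Under Conditions 1–3,*
$$
\sup_{v\in[0,1]}\Big|\widehat\tau(v)-\tau(v)-\frac1n\sum_{i=1}^n\vartheta_i(v)\Big|=O_p(n^{-3/5}\log^2n).
$$
*The process $\sqrt n(\widehat\tau-\tau)$ converges weakly in $C[0,1]$ to a centered Gaussian process $\mathbb G$ with covariance*
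$$
\Sigma(v_1,v_2)=\sum_{a=0}^1\frac1{\pi_a}\iint_{\mathcal S}\chi_a^{v_1}\chi_a^{v_2}\,\frac{\lambda_a}{p_a}\,ds\,dz.
$$
*The finite-dimensional distributions of $\mathbb G$ are nonsingular. No regular estimator of $\tau(v)$ has asymptotic variance below $\Sigma(v,v)$.*

The error bounds in both theorems, and the bound $\|\widehat\tau-\tau\|_\infty=O_p(n^{-1/2})$, hold uniformly over any *bounded class* of models. By this we mean a class with fixed $K,\Phi,L,\pi_a$, common lower bounds on $\lambda_{\min}$ and $p_a(L)$, and common bounds in Condition 3 up to a fixed, sufficiently large order.

Theorem 3 does not follow from (6) by a routine delta method. The data are atomic, and (5) is nonlinear in derivatives that are not estimated consistently. Each update (4) spreads its mass over a window of width about $n^{-1/3}$, which is much larger than the claimed error. The key step, Lemma 4, shows that after averaging over the next mark this discretization error is the derivative of a much smaller quantity.

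### 2.3 When smoothing is unavoidable

One might suspect that any known kernel of fixed width yields a parametric rate. This is false. Take $W\equiv1$ and
$$
K(v,x)=e^{-|v-x|}/q(v),\qquad q(v)=\int_0^1e^{-|v-x|}\,dx.
$$
For an integer $m\ge1$, let $\mathcal P_m$ consist of the models $\Lambda_a(t,v)=t\,q(v)e^{\eta_a(v)}$ in which $\eta_a$ is smooth and its derivatives of orders $0,\dots,m$ are bounded by $1/2$. Fix any assignment and censoring laws allowed by Condition 1.

**Proposition 4.** *The models in $\mathcal P_m$ satisfy Conditions 1 and 3. For each $v_0\in(0,1)$ there is $c>0$ such that, for all large $n$,*
$$
\inf_{\widetilde\tau}\ \sup_{\mathcal P_m}\ \mathbb P\{|\widetilde\tau-\tau(v_0)|\ge c\,n^{-m/(2m+1)}\}\ge c,
$$
*where the infimum is over all estimators.*

With this kernel, an exposure always produces a failure at its central mark. With a smooth kernel, a small change in the margins moves the winning mark. That movement supplies the diffusion term in (6).

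## 3 Testing for causal effects

Fix $0\le b_L<b_U\le1$. Following Qu, Lv and Sun (2026), let $H_0^G$ state that $\tau\equiv0$ on $[b_L,b_U]$, and let $H_0^C$ state that $\tau$ is constant there. We use
$$
\mathcal Z=\sqrt n\sup_{v\in[b_L,b_U]}|\widehat\tau(v)|,\qquad 
\mathcal C=\sqrt n\sup_{v_1,v_2\in[b_L,b_U]}|\widehat\tau(v_1)-\widehat\tau(v_2)|.
$$

Half-sampling (McCarthy, 1969) gives critical values without estimating $\Gamma$. Split the subjects into two groups by independent fair coins, compute the estimators $\widehat\tau^+$ and $\widehat\tau^-$ from the two groups, and put
$$
\mathbb G^*=\sqrt n\,(\widehat\tau^+-\widehat\tau^-)/2.
$$
Let $c_1(\alpha)$ and $c_2(\alpha)$ be the $(1-\alpha)$-quantiles, given the data, of $\sup|\mathbb G^*(v)|$ and $\sup|\mathbb G^*(v_1)-\mathbb G^*(v_2)|$ over $[b_L,b_U]$.

**Proposition 5.** *Assume Conditions 1–3 and let $0<\alpha<1$.*

*(i) The band $\widehat\tau\pm c_1(\alpha)/\sqrt n$ covers $\tau$ on $[b_L,b_U]$ with probability tending to $1-\alpha$. The tests $\mathcal Z>c_1(\alpha)$ and $\mathcal C>c_2(\alpha)$ have limiting rejection probability $\alpha$ under $H_0^G$ and $H_0^C$, respectively.*

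*(ii) Along any sequence in a bounded class, the first test has power tending to one if $\sqrt n\sup|\tau(v)|\to\infty$. The second does so if $\sqrt n\sup|\tau(v_1)-\tau(v_2)|\to\infty$. The suprema are over $[b_L,b_U]$.*

A toy example shows what regression on the mark can miss under (1). Let $W\equiv1$ and let $K$ satisfy Condition 2. Choose two different smooth increasing diffeomorphisms $X_0,X_1$ of $[0,1]$, and set
$$
\Lambda_a(t,v)=\beta_a\,t\exp\Big\{-\int_0^v(\partial_v\log K)(z,X_a(z))\,dz\Big\}.
$$
By (5), $\lambda_a$ does not depend on $t$. Choose $\beta_a$ so that $\int\lambda_a\,dv=\int b_a(1,x)\,dx=1$. Then $T$ is standard exponential and independent of $(A,V)$, so the regression contrast vanishes at every mark.

However, $\Lambda_1-\Lambda_0$ takes both signs. Otherwise $b_0$ and $b_1$ would be ordered with equal integrals, hence equal, and this would force $X_0=X_1$. Thus the treatment delays failure at some marks and hastens it at others. Both tests, applied on $[0,1]$, detect this.

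## 4 Conclusion

The absence of observations at a given mark does not by itself determine the rate of causal inference at that mark. When the marks compete under a smooth copula of the form (2), the effect at every mark can be estimated efficiently at the rate $n^{-1/2}$ without a bandwidth.

The copula is an assumption, and conclusions should be reported over a range of kernels and frailty laws. Our results are asymptotic, and we have not studied finite-sample performance. Proposition 1 covers general copulas, including those of continuous Gaussian processes, but the limit theory uses (2). Limit theory for other copulas, for multivariate marks, and for marks with atoms at an assay limit remains open.

## Appendix

We work in one arm and drop the index $a$. Until the arms are combined, $n$ is the size of that arm. The letters $c,C$ now denote positive constants, and $\asymp$ means that a ratio lies between two such constants. Put
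$$
u=\log\Lambda,\qquad \zeta=\log K,\qquad k=\log b.
$$
Subscripts $s,t,v,x,y$ denote partial derivatives.

### Proof of Proposition 1

By Condition 1(i) and (iii), the observed law determines $\lambda$, and hence the law of $(T,V)$ on $\mathcal S$. Suppose that $\Lambda$ and $\Lambda'$ produce the same law. Construct $(T,V)$ and $(T',V')$ from the same process $Z$, and let $D=\{(t,v):\Lambda(t,v)>\Lambda'(t,v)\}$.

If $T<T'$, then $\Lambda'(T,V)<Z(V)=\Lambda(T,V)$, so $(T,V)\in D$. If $(T',V')\in D$, then $\Lambda(T',V')>Z(V')$, so $T<T'$ by continuity. Thus, for $t\le L$,
$$
\begin{aligned}
\mathbb P(T<T',\,T\le t)&\le\mathbb P\{(T,V)\in D,\,T\le t\}\\
&=\mathbb P\{(T',V')\in D,\,T'\le t\}\le\mathbb P(T<T'\le t).
\end{aligned}
$$
Hence $\mathbb P(T\le t<T')=0$ for every $t\le L$. Taking a union over rational $t$ gives $\mathbb P(T<T'\le L)=0$, so $D\cap\mathcal S$ has probability zero. This set is relatively open, so it is empty by positivity. Exchanging $\Lambda$ and $\Lambda'$ finishes the proof. ∎

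### Proof of Lemma 1

Let $\nu(t,x)$ be the smallest maximizer in (3). Say that a point $(\xi,x)$ *fires* at the first time $t$ with $b(t,x)=\xi$, with mark $\nu(t,x)$. Let $F$ be the image of Lebesgue measure under this map. The function
$$
F_0(t)=F((0,t]\times[0,1])=\int_0^1b(t,x)\,dx
$$
is continuous. So almost surely no two points fire together, and $(T,V)$ belongs to the first point that fires. Conditioning on $W$ gives
$$
\mathbb P(T>t)=\Phi\{F_0(t)\},\qquad \mathbb P(T\in dt,V\in dv)=-\Phi'\{F_0(t)\}F(dt,dv).
$$
Therefore $F$ has density $f\ge c$ on $\mathcal S$.

Since $F$ has full support, compactness gives for every $(t,v)\in\mathcal S$ a point $x=X(t,v)\in[0,1]$ such that $v$ maximizes $u(t,\cdot)+\zeta(\cdot,x)$ and
$$
u_v(t,v)+\zeta_v(v,x)=0.
$$
As $\zeta_{vx}>0$, the function $X$ is unique and has bounded derivatives in $(\log t,v)$. The second-order condition gives $X_v\ge0$.

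For $0<v<1$, the only point that can fire at $(t,v)$ is $\Theta(t,v)=(\Lambda K(v,X),X)$. The Jacobian of $\Theta$ is $\Lambda_tK(v,X)X_v$. By the area formula, it is at least $f$ almost everywhere. Each factor is bounded above, so $\Lambda_t\asymp1$ and $X_v\asymp1$.

The $v$-derivative of $u(t,v)+\zeta(v,x)$ has the sign of $x-X(t,v)$. So the maximizer is unique. It equals $0$ for $x\le X(t,0)$ and $1$ for $x\ge X(t,1)$. Since $F$ does not charge the marks $0$ and $1$, we get $X(t,0)=0$ and $X(t,1)=1$. Thus $\nu(t,\cdot)$ is the inverse of $X(t,\cdot)$, the map $\Theta$ is the inverse of the firing map, and (5) follows. ∎

The last paragraph also gives a converse. Under Conditions 2 and 3, suppose that $\Lambda_t\asymp1$ and that the first equation of (5) defines a map $X(t,\cdot)$ of $[0,1]$ onto itself with $X_v\asymp1$. Then positivity and the second equation hold. We also record that
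$$
b\asymp t,\qquad g\asymp1,\qquad \nu_x\asymp1,\qquad k_x=\zeta_x(\nu,x),\qquad b_t=f(t,\nu)\nu_x.\tag{A.1}
$$

### Three auxiliary lemmas

We use the following classical estimate (Eidelman and Ivasishen, 1970). Consider a uniformly parabolic second-order equation on $[0,1]$ with smooth coefficients and Neumann boundary conditions. After an elapsed time $\theta\le1$, the $j$th derivative of its Green function in the evaluation point $x$, for a source at $y$, is bounded by
$$
C\theta^{-(1+j)/2}\exp\{-(x-y)^2/(C\theta)\}.
$$
The constant depends only on $j$, the ellipticity constant, and bounds on finitely many derivatives of the coefficients.

Extend $b$ and $g$ to positive smooth functions for $t\le3L$. For $s<t$, put $\sigma(s,t)=\min\{1,\log(t/s)\}^{1/2}$.

**Lemma 2.** *For $0\le j,l\le3$ and $\sigma=\sigma(s,t)$,*
$$
|\partial_y^j\partial_x^l\Gamma(s,y;t,x)|\le C\sigma^{-1-j-l}\exp\{-(x-y)^2/(C\sigma^2)\}.
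$$

*Proof.* In logarithmic time, the backward equation for $\Gamma$ and the forward equation for $\Gamma/b$ are uniformly parabolic Neumann problems. Their coefficients have bounded derivatives. For $\log(t/s)\le1$, the cited estimate gives the cases $l=0$ and $j=0$. The Chapman–Kolmogorov equation at time $\sqrt{st}$ then gives the mixed derivatives. For longer intervals, split off half a unit of logarithmic time at each end, and use that the middle factor is a probability kernel. ∎

Call a Lipschitz function $\kappa$ on $[0,1]$ an *envelope* if
$$
\kappa'(x)=\zeta_x(\nu^\kappa(x),x)\quad\text{a.e.}
$$
for some nondecreasing $\nu^\kappa:[0,1]\to[0,1]$. By (A.1), $k(t,\cdot)$ is an envelope. For $J^v=\kappa-\zeta(v,\cdot)$ we have
$$
(J^v)'\asymp\nu^\kappa-v.\tag{A.2}
$$
Hence an update (4) with mark $v$, applied to $e^\kappa$, changes $\kappa$ on an interval and sets $\nu^\kappa=v$ there. The result is again an envelope. We call the region added under the curve a *cap*.

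**Lemma 3.** *Let $\kappa$ be an envelope, $w=\kappa-k(t,\cdot)$ and $0<\ell<1$. If $|w(x+\ell)-w(x)|\le\eta$ on $[0,1-\ell]$, then $\|w'\|_\infty\le C(\ell+\eta/\ell)$.*

*Proof.* We have $w'\asymp\nu^\kappa-\nu$. Let $C_0$ bound $\nu_x$, and suppose that $d=\nu^\kappa(x)-\nu(t,x)>2C_0\ell$. Since $\nu^\kappa\le1=\nu(t,1)$, we have $x+\ell\le1$. By monotonicity, $\nu^\kappa-\nu\ge d/2$ on $[x,x+\ell]$, so $\eta\ge cd\ell$. Negative differences are treated on $[x-\ell,x]$. ∎

Put $t_0=n^{-9/10}$. For $t\in[t_0,L]$ define the scales
$$
r=(nt)^{-1/3},\qquad \epsilon=(nt)^{-3/10},\qquad h=(r^3\epsilon)^{1/2}=(nt)^{-13/20}.
$$
They satisfy $tr^3=1/n$ and $r^2\le h\le r\epsilon\le\epsilon^2\le r^{3/2}$. The ratios $r/\epsilon$ and $h/\epsilon^2$ are bounded by a negative power of $n$, uniformly in $t$.

**Lemma 4.** *Let $t\in[t_0,L]$ and $0<\delta\le C/n$. Let $\kappa$ be an envelope such that $w=\kappa-k(t,\cdot)$ satisfies*
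$$
\|w\|_\infty\le r,\qquad\|w'\|_\infty\le\epsilon.\tag{A.3}
$$
*Let $(\xi^v,U^v)$ be uniform on the cap of area $\delta$ with mark $v$. For large $n$ the following hold.*

*(a) The update raises $\kappa$ by at most $Ch$, and $|U^v-X(t,v)|\le C\epsilon$.*

*(b) If $\phi\in C^2[0,1]$ and $\phi'(0)=\phi'(1)=0$, then*
$$
\begin{aligned}
\int_0^1\{\mathbb E\phi(U^v)-\phi(X(t,v))\}f(t,v)\,dv
={}&\int_0^1\{\mathcal A(t)\phi\}(e^\kappa-b)\,dx\\
&+O(\epsilon^2\|\phi'\|_1+h\log n\,\|\phi''\|_1).
\end{aligned}
$$

*Proof.* (a) We have $(J^v)'-w'\asymp x-X(t,v)$. So beyond some distance $C_1\epsilon$ from $X(t,v)$, the function $J^v$ increases away from that point with slope at least $\epsilon$. Its minimizers lie within that distance, and $|(J^v)'|\le C\epsilon$ within distance $\epsilon$ of them.

The update raises $J^v$ to a constant level. Suppose that this level exceeds $\min J^v+C_2h$. Since $e^\kappa\asymp t$ and $h=o(\epsilon^2)$, the cap then has area at least
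$$
ct(C_2h)^2/\epsilon=cC_2^2/n.
$$
This is impossible for a large constant $C_2$. Using $h=o(\epsilon^2)$ again, the cap lies within $(C_1+1)\epsilon$ of $X(t,v)$.

(b) Put $\mu(v)=\mathbb E\{\log\xi^v-\zeta(v,U^v)\}$. By (a), $\mu(v)=\min J^v+O(h)$. Among all subsets of $\{\xi>e^{\kappa(x)}\}$ with area $\delta$, the cap minimizes the average of $\log\xi-\zeta(v,x)$. Hence $\mu$ is Lipschitz, and the envelope theorem gives
$$
\mu'(v)=-\mathbb E\zeta_v(v,U^v)\quad\text{a.e.}
$$
This is a form of Dupin's theorem on the centroids of caps of equal volume.

Define
$$
Q(x)=\int_0^1\mathbb E\{\zeta_v(v,x)-\zeta_v(v,U^v)\}_+\,dv.
$$
Fix $x$ and put $v_0=\nu^\kappa(x)$, so that $x$ minimizes $J^{v_0}$. For $v>v_0$, (A.2) gives $(J^v)'\le-c(v-v_0)$ on $[0,x]$. By (a), therefore, $(x-U^v)_+\le Ch/(v-v_0)$. Similarly, $(U^v-x)_+\le Ch/(v_0-v)$ for $v<v_0$. Since $\int_0^1\min(1,h/|v-v_0|)\,dv\le Ch\log n$,
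$$
\begin{aligned}
Q(x)&=\int_0^{v_0}\{\zeta_v(v,x)+\mu'(v)\}\,dv+O(h\log n)\\
&=\kappa(x)-\zeta(0,x)-\mu(0)+O(h\log n).
\end{aligned}
$$
Let $Q_1=Q-k(t,\cdot)+\zeta(0,\cdot)+\mu(0)$. Then $Q_1=w+O(h\log n)$. By (A.1),
$$
Q_1'(x)=\int_0^1\zeta_{vx}(v,x)P(v,x)\,dv,\qquad P(v,x)=\mathbb P(U^v\le x)-\mathbf 1\{v\le\nu(t,x)\}.
$$

The left side of (b) equals $-\iint\phi'(x)P(v,x)f(t,v)\,dv\,dx$. By (a), $P(v,x)$ vanishes unless $|v-\nu(t,x)|\le C\epsilon$. On that range, $f(t,v)=g(t,x)\zeta_{vx}(v,x)+O(\epsilon)$. Thus, up to $O(\epsilon^2\|\phi'\|_1)$, the left side is
$$
-\int_0^1 g\phi'Q_1'\,dx=\int_0^1(g\phi')'Q_1\,dx.
$$
Finally, $(e^\kappa-b)/b=w+O(r^2)=Q_1+O(h\log n)$ and $\|(g\phi')'\|_1\le C\|\phi''\|_1$. ∎

### Proof of Theorem 2

*Step 1: martingale bounds.* Put $M=\sum_iM_i$, $\widehat F=\delta\sum_iN_i$ and $\beta(s)=\gamma\{\widehat H(s-)\}/\gamma\{H(s)\}$. When $R(L)>0$,
$$
d\widehat F=\delta\,dM+\beta\,dF.\tag{A.4}
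$$
Both $R/n-p$ and $\widehat H-H$ are $O_p(n^{-1/2})$ uniformly on $[0,L]$, and $\gamma$ is $C^2$. We may therefore work on an event, of probability tending to one, on which
$$
R(L)\ge cn,\qquad\delta\le C/n,\qquad|\beta-1|\le n^{-1/2}\log n,\qquad\widehat F((0,t_0]\times[0,1])\le Ct_0.
$$

Suppose that a martingale starting at zero has jumps bounded by $B$ and predictable variation bounded by $B^2$. Then its absolute value ever exceeds $zB$ with probability at most $2\exp\{-z^2/(2z+2)\}$ (van de Geer, 1995, Lemma 2.1). Consequently, for predictable $\eta$ and deterministic $B$,
$$
|\eta|\le nB,\quad \frac1n\iint\eta^2\,ds\,dv\le B^2
\quad\Longrightarrow\quad
\sup_t\Big|\int_0^t\!\!\int_0^1\eta\,\delta\,dM\Big|\le CB\log n.\tag{A.5}
$$
Here we insert the predictable indicator of $\{\delta(s)\le C/n\}$, which equals one on our event. The exceptional probability can be made any negative power of $n$.

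Each family of integrands used below is Hölder continuous in its parameters, with a constant polynomial in $n$. This follows from Lemma 2 and the forward equation. Also, $\delta\,dM$ has bounded total variation. A union bound over a polynomially fine grid therefore makes (A.5) simultaneous over each family.

*Step 2: an exact identity.* Let $\widetilde b=e^{\widetilde k}$ follow the recursion (4), with the same marks and areas, but start it at time $t_0$ from the true curve $b(t_0,\cdot)$. Put $w=\widetilde k-k$ and $\rho=\widetilde b-b$. Let $\varsigma$ be the infimum of the times in $[t_0,L]$ at which (A.3) fails, with $\varsigma=L$ if there are none.

For $t_0<s\le\varsigma$, Lemma 4 applies to $\widetilde k(s-,\cdot)$. By part (a), (A.3) still holds at time $\varsigma$ up to constant factors.

Fix $t$, $x$ and $l\in\{0,1\}$, and put $t^+=te^{r(t)^2}$. For $s\le t$ define
$$
\phi(s,y)=\partial_x^l\Gamma(s,y;t^+,x),\qquad\phi^\circ(s,v)=\phi(s,X(s,v)),\qquad\bar\phi(s,v)=\mathbb E\phi(s,U^v).
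$$
The last expectation is over the cap of area $\delta(s)$ above $\widetilde b(s-,\cdot)$, so $\bar\phi$ is predictable. The function $\phi$ solves $\phi_s+\mathcal A(s)\phi=0$ with Neumann conditions.

A failure at $(s,v)$ increases $\int\phi\widetilde b\,dy$ by $\delta(s)\bar\phi(s,v)$. By (A.1), $\int\phi b_s\,dy=\int\phi^\circ f\,dv$. Using (A.4) and $\rho(t_0,\cdot)=0$, we obtain for $t\le\varsigma$
$$
\int_0^1\phi(t,y)\rho(t,y)\,dy=I_l+II_l+III_l,\tag{A.6}
$$
where, with time integrals over $(t_0,t]$,
$$
\begin{aligned}
I_l&=\iint\phi^\circ\,d(\widehat F-F),\qquad II_l=\iint(\bar\phi-\phi^\circ)\,\delta\,dM,\\
III_l&=\int\Big[\beta\int(\bar\phi-\phi^\circ)f\,dv-\int\{\mathcal A(s)\phi\}\rho\,dy\Big]ds.
\end{aligned}
$$

*Step 3: bounds on the three terms.* Write $\sigma=\sigma(s,t^+)$. Scales without an argument are evaluated at $t$. Lemma 2 gives
$$
\|\phi\|_\infty\le C\sigma^{-1-l},\qquad\|\partial_y^j\phi\|_1\le C\sigma^{-j-l}\quad(j=0,1,2).
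$$
We have $\sigma\ge r$, with $\sigma\asymp1$ for $s\le t/2$ and $\sigma^2\asymp r^2+(t-s)/t$ otherwise. Hence, for $j=0,\dots,4$,
$$
\int_0^t(t/s)^{3/4}\sigma^{-j}\,ds\le Ct\,r^{-(j-2)_+}\log n.\tag{A.7}
$$
The weight $(t/s)^{3/4}$ dominates $\epsilon(s)/\epsilon$, $\epsilon(s)^2/\epsilon^2$ and $h(s)/h$.

For $I_l$, the identity $1/n=tr^3$ gives
$$
|\phi^\circ|/n\le Ctr^{2-l},\qquad\frac1n\iint(\phi^\circ)^2\le Ct^2r^{3-l}\log n.
$$
The part of $I_l$ involving $\beta-1$ is at most $Ctn^{-1/2}\log^2n$. So (A.4) and (A.5) give
$$
|I_l|\le Ct\,r^{(3-l)/2}\log^2n.\tag{A.8}
$$

For $II_l$, stop the integrand at $\varsigma$. Lemma 4(a) and Fubini's theorem give
$$
\int_0^1|\bar\phi-\phi^\circ|\,dv\le C\epsilon(s)\|\phi_y\|_1.\tag{A.9}
$$
Therefore $\int(\bar\phi-\phi^\circ)^2dv\le C\epsilon(s)\sigma^{-2-2l}$, and by (A.7),
$$
\frac1n\iint(\bar\phi-\phi^\circ)^2\le Ct^2h^2r^{-2l}\log n.
$$
Also $|\bar\phi-\phi^\circ|/n\le Ctr^{2-l}\le Cthr^{-l}$, so (A.5) applies.

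For $III_l$, we have $|\beta-1|\le\epsilon(s)$. By (A.9) and Lemma 4(b), its integrand is bounded by
$$
C\{\epsilon(s)^2\sigma^{-1-l}+h(s)\sigma^{-2-l}\log n\}.
$$
Using (A.7) once more, we conclude that
$$
|II_l|+|III_l|\le Ct(\epsilon^2+hr^{-l})\log^2n.\tag{A.10}
$$
Bounds (A.8) and (A.10) hold simultaneously for all $x$ and all $t\in[t_0,\varsigma]$, with probability tending to one.

*Step 4: the bounds (A.3) persist.* Define
$$
\bar w(t,x)=b(t,x)^{-1}\int_0^1\Gamma(t,y;t^+,x)\rho(t,y)\,dy.
$$
Since $h/r=(r\epsilon)^{1/2}$, Step 3 yields
$$
|\bar w|\le Cr^{3/2}\log^2n,\qquad|\bar w_x|\le C(r\epsilon)^{1/2}\log^2n.
$$

We next compare $\bar w$ with $w$. For every Neumann function $\phi$, we have $\int b\,\mathcal A(s)\phi\,dy=0$. So the $s$-derivative of $\int\Gamma(s,y;t^+,x)b(s,y)\,dy$ equals $\int\Gamma b_s\,dy=O(1)$. It follows that
$$
\int_0^1\Gamma(t,y;t^+,x)b(t,y)\,dy=b(t,x)+O(tr^2).
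$$
Moreover, $\rho(t,y)=b(t,y)\{w(t,x)+O(\epsilon|y-x|+r^2)\}$. Lemma 2 then gives $|\bar w-w|\le Cr\epsilon$.

Apply Lemma 3 with $\ell=(r\epsilon)^{1/2}$ and $\eta=Cr\epsilon\log^2n$. For large $n$ and all $t\in[t_0,\varsigma]$, we obtain
$$
\|w\|_\infty\le Cr^{3/2}\log^2n\le r/2,\qquad\|w_x\|_\infty\le C(r\epsilon)^{1/2}\log^2n\le\epsilon/2.
$$
Both norms are right-continuous in $t$, so $\varsigma=L$. Taking $l=0$ in (A.6) and (A.10) now gives, on $[t_0,L]\times[0,1]$,
$$
w(t,x)=I_0(t,x)/b(t,x)+O(\epsilon^2\log^2n).\tag{A.11}
$$

*Step 5: removing the artificial start.* The update (4) preserves order, because a higher curve needs a multiplier $c_i$ at least as large to gain the same area. As in Crandall and Tartar (1980), this gives an $L^1$ bound. Indeed, the recursion started from zero at $t_0$ stays below both $\widehat b$ and $\widetilde b$, and its deficits in area remain constant. Hence, for $t\ge t_0$,
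$$
\|\widehat b(t,\cdot)-\widetilde b(t,\cdot)\|_1\le Ct_0.
$$

Let $t\ge t_1=n^{-7/10}$, and put $\widehat k=\log\widehat b$ and $d=\|\widehat k-\widetilde k\|_\infty$. Since $\widetilde b\asymp t$ and envelopes are uniformly Lipschitz, $d\to0$ uniformly in $t$, and $\|\widehat k-\widetilde k\|_1\le Ct_0/t$.

If $d\ge\epsilon^2$, apply Lemma 3 to $\widehat k$ with $\ell=\sqrt d$ and $\eta=3d$. It shows that $\widehat k-\widetilde k$ has Lipschitz constant at most $C\sqrt d$, so its $L^1$ norm is at least $cd^{3/2}$. In all cases,
$$
d\le\epsilon^2+C(t_0/t)^{2/3}.\tag{A.12}
$$

*Step 6: returning to the margins.* The function $k(t,\cdot)-\zeta(v,\cdot)$ has minimum $u(t,v)$ at $X=X(t,v)$. By (A.1) and (A.2), it exceeds this minimum by at least $c(x-X)^2$. Since $\|w_x\|_\infty\le\epsilon$,
$$
\log\widehat\Lambda(t,v)=u(t,v)+w(t,X)+O(\epsilon^2+d).
$$
The quantities $t\epsilon^2$, $tr^2$ and $t(t_0/t)^{2/3}$ are all $O(n^{-3/5})$. Expand $\Phi$, and use (A.11), (A.12) and $b(t,X)=\Lambda K(v,X)$. Uniformly for $t\ge t_1$ and $v\in[0,1]$, this gives
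$$
\widehat G(t,v)-G(t,v)=\omega(t,v)I_0(t,X(t,v))+O_p(n^{-3/5}\log^2n).\tag{A.13}
$$
By (A.8), $|I_0|\le C(t/n)^{1/2}\log^2n$. For $t<t_1$, use the monotonicity of $\widehat G$ and $G$ in $t$, together with $1-G(t_1,v)\le Ct_1$. ∎

### Proof of Theorem 3

*Expansion.* Integrate (A.13) over time. The interval $[0,t_1]$ contributes at most $t_1$. By Fubini's theorem,
$$
\int_0^L(\widehat G-G)(t,v)\,dt=\iint\psi_n^v\,d(\widehat F-F)+O_p(n^{-3/5}\log^2n),
$$
where
$$
\psi_n^v(s,z)=\mathbf 1(s>t_0)\int_{\max(s,t_1)}^L\omega(t,v)\Gamma\{s,X(s,z);t^+,X(t,v)\}\,dt.
$$
With $\sigma=\sigma(s,t)$, Lemma 2 and the forward equation give
$$
\begin{aligned}
|\Gamma(s,y;t,x)-\Gamma(s,y;t,x')|&\le C\min(\sigma^{-1},|x-x'|\sigma^{-2})\le C|x-x'|^{3/4}\sigma^{-7/4},\\
|\Gamma(s,y;t^+,x)-\Gamma(s,y;t,x)|&\le C\min(\sigma^{-1},r^2\sigma^{-3})\le Cr^{1/2}\sigma^{-3/2}.
\end{aligned}
$$
Powers $\sigma^{-j}$ with $j<2$ are integrable in $t$, uniformly in $s$. Hence $\psi^v$ and $\psi_n^v$ are uniformly bounded and uniformly $3/4$-Hölder in $v$. Also, $|\psi_n^v-\psi^v|\le Cn^{-1/6}$ for $s>t_0$. By (A.4) and (A.5), replacing $\psi_n^v$ by $\psi^v$ costs $O_p(t_0+n^{-2/3}\log n)$, uniformly in $v$.

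Next,
$$
\iint\psi^v\,d(\widehat F-F)=\iint\psi^v\delta\,dM+\iint\psi^v\big[\gamma\{\widehat H(s-)\}-\gamma\{H(s)\}\big]\lambda\,ds\,dz.
$$
Expand $\gamma$ to first order, with error $O_p(1/n)$. Substitute $\widehat H(t)-H(t)=\int_0^t\int_0^1R^{-1}dM$ and exchange the integrals. Then replace $n\delta$ and $n/R$ by their limits $\gamma(H)/p$ and $1/p$. The differences are predictable and are at most $n^{-1/2}\log n$ with probability tending to one. After truncating them at this level, (A.5) gives
$$
\iint\psi^v\,d(\widehat F-F)=\frac1n\iint\frac{\chi^v}{p}\,dM+O_p(n^{-1}\log^2n),
$$
uniformly in $v$. Subtracting the two arms, whose sizes are $n\pi_a+O_p(\sqrt n)$, proves the expansion.

*Weak convergence.* The processes $\vartheta_i$ are independent, identically distributed, centered and bounded. They satisfy
$$
\mathbb E|\vartheta_i(v)-\vartheta_i(v')|^2\le C|v-v'|^{3/2}.
$$
The central limit theorem and Kolmogorov's tightness criterion give convergence in $C[0,1]$. The martingale isometry gives $\Sigma$.

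*Efficiency.* Return to one arm. Let $\eta(t,v)$ be smooth and vanish for small $t$. The perturbation $\lambda\eta$ of $\lambda$ corresponds to the perturbation
$$
\dot f=\gamma(H)\lambda\eta+\gamma'(H)\lambda\int_0^t\!\!\int_0^1\lambda\eta
$$
of $f$. Let $\dot b$ be the solution of (6) that vanishes for small $t$. It is smooth by parabolic regularity. Consider the submodel
$$
\Lambda^\theta(t,v)=\Lambda(t,v)\exp\{\theta\,(\dot b/b)(t,X(t,v))\}.
$$
The boundary condition in (6) leaves $u_v$ unchanged at $v=0,1$. By the converse to Lemma 1, the submodel satisfies our conditions for small $|\theta|$.

By the envelope theorem, the derivative of $b^\theta$ at $\theta=0$ is $\dot b$. By (A.1), each model satisfies $k_x=\zeta_x(\nu,x)$ and $b_t=\partial_x\int_0^\nu f\,dv$. Differentiating these in $\theta$ gives equation (6), so the derivative of $f^\theta$ is $\dot f$. The score is therefore $\iint\eta\,dM_i$.

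By Duhamel's formula for (6), the derivative of the restricted mean is
$$
\int_0^L\omega(t,v)\,\dot b(t,X(t,v))\,dt=\iint\psi^v\dot f.\tag{A.14}
$$
By Fubini's theorem, this equals $\iint\chi^v\eta\lambda$, the covariance of the score with $\iint(\chi^v/p)\,dM_i$. The functions $\eta$ are dense in $L^2(\mathcal S)$. Thus, over the two arms, $\vartheta_i(v)$ is a gradient of $\tau(v)$ that lies in the closed linear span of these scores. The convolution theorem gives the variance bound.

*Nonsingularity.* Suppose that $\sum_j\alpha_j\mathbb G(v_j)=0$ almost surely, for distinct $v_j$. In either arm, $\sum_j\alpha_j\chi^{v_j}=0$ almost everywhere. Gronwall's inequality then gives $\sum_j\alpha_j\psi^{v_j}=0$ almost everywhere.

Every smooth $\dot b$ that vanishes for small $t$ and obeys the boundary condition solves (6) for some $\dot f$. By (A.14), all such functions satisfy
$$
\sum_j\alpha_j\int_0^L\omega(t,v_j)\,\dot b(t,X(t,v_j))\,dt=0.
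$$
The curves $t\mapsto X(t,v_j)$ are disjoint, and $\omega<0$. Taking $\dot b\ge0$ concentrated near a point of one curve shows that each $\alpha_j=0$. ∎

### Proof of Proposition 4

Since $|\eta'|\le1/2$, the maximum of $te^{\eta(v)-|v-x|}$ over $v$ is attained only at $v=x$. The first paragraph of the proof of Lemma 1 then gives $\lambda(t,v)=e^{\eta(v)}$. Conditions 1 and 3 follow.

Keep arm 0 fixed. In arm 1, compare $\eta\equiv0$ with
$$
\eta(v)=\ell^m\varphi\{(v-v_0)/\ell\},\qquad\ell=n^{-1/(2m+1)}.
$$
Here $\varphi$ is smooth and compactly supported, $\varphi(0)>0$, and its derivatives of orders $0,\dots,m$ are bounded by $1/2$. The Kullback–Leibler divergence for one uncensored observation is
$$
\int_0^1(e^\eta-1-\eta)\,dv\le C\ell^{2m+1}=C/n,
$$
and censoring cannot increase it. The time $T(1,v_0)$ is exponential with rate $q(v_0)e^{\eta(v_0)}$, so the two values of $\tau(v_0)$ differ by at least $c\ell^m$. Two laws with bounded divergence cannot be distinguished with vanishing error probabilities (Tsybakov, 2009, Theorem 2.2). This gives the bound. ∎

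### Proof of Proposition 5

Let $e_i=\pm1$ record the coin tosses. Given the tosses, each group is an independent and identically distributed sample, of size $n/2+O_p(\sqrt n)$. Applying Theorem 3 to both groups gives, in the supremum norm,
$$
\mathbb G^*=n^{-1/2}\sum_{i=1}^ne_i\vartheta_i+o_p(1).
$$
The $\vartheta_i$ satisfy the central limit theorem in $C[0,1]$. By the conditional multiplier theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6), the conditional law of $\mathbb G^*$ therefore converges in probability to the law of $\mathbb G$.

Both suprema are continuous seminorms. By nonsingularity, neither vanishes almost surely at $\mathbb G$. Such a seminorm of a centered Gaussian element of $C[0,1]$ has a continuous distribution function that is strictly increasing on $[0,\infty)$ (Davydov, Lifshits and Smorodina, 1998, Theorem 11.1). The conditional quantiles thus converge to those of the limit, which proves (i).

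Over a bounded class, $\sqrt n\|\widehat\tau-\tau\|_\infty$ and $\|\mathbb G^*\|_\infty$ are uniformly $O_p(1)$. By Markov's inequality, so are the critical values. Part (ii) follows from the triangle inequality. ∎

## References

Calder, J. and Smart, C. K. (2020). The limit shape of convex hull peeling. *Duke Math. J.* 169.

Capéraà, P., Fougères, A.-L. and Genest, C. (2000). Bivariate distributions with given extreme value attractor. *J. Multivariate Anal.* 72.

Carrière, J. F. (1995). Removing cancer when it is correlated with other causes of death. *Biometrical J.* 37.

Chiong, K. X., Galichon, A. and Shum, M. (2016). Duality in dynamic discrete-choice models. *Quant. Econ.* 7.

Crandall, M. G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78.

Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

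de Haan, L. (1984). A spectral representation for max-stable processes. *Ann. Probab.* 12.

de Uña-Álvarez, J. and Veraverbeke, N. (2013). Generalized copula-graphic estimator. *Test* 22.

Deng, Y., Gilbert, P., Fong, Y. and Zhang, B. (2026). Causal mediation analysis for a time-to-event endpoint in the presence of competing events. arXiv:2611.13327.

Eidelman, S. D. and Ivasishen, S. D. (1970). Investigation of the Green matrix for a homogeneous parabolic boundary value problem. *Trans. Moscow Math. Soc.* 23.

Gilbert, P. B., McKeague, I. W. and Sun, Y. (2004). Tests for comparing mark-specific hazards and cumulative incidence functions. *Lifetime Data Anal.* 10.

Gueye, D., Helali, S. and Wade, M. (2026). Max-stable survival copulas under dependent censoring: sharp identification and efficient inference. arXiv:2608.28867.

Huang, Y. and Louis, T. A. (1998). Nonparametric estimation of the joint distribution of survival time and mark variables. *Biometrika* 85.

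Juraska, M. and Gilbert, P. B. (2013). Mark-specific hazard ratio model with multivariate continuous marks: an application to vaccine efficacy. *Biometrics* 69.

Krylov, N. V. (1976). Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. *Siberian Math. J.* 17.

Lo, S. M. S. and Wilke, R. A. (2010). A copula model for dependent competing risks. *J. R. Stat. Soc. C* 59.

McCarthy, P. J. (1969). Pseudo-replication: half samples. *Rev. Int. Statist. Inst.* 37.

Qu, L., Lv, L. and Sun, L. (2026). Causal inference for censored data with continuous marks. arXiv:2601.01854.

Resnick, S. I. and Roy, R. (1991). Random usc functions, max-stable processes and continuous choice. *Ann. Appl. Probab.* 1.

Rivest, L.-P. and Wells, M. T. (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. *J. Multivariate Anal.* 79.

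Smith, R. L. (1990). Max-stable processes and spatial extremes. Manuscript.

Sun, Y., Gilbert, P. B. and McKeague, I. W. (2009). Proportional hazards models with continuous marks. *Ann. Statist.* 37.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* 72.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Walsh, J. B. (1986). An introduction to stochastic partial differential equations. *Lecture Notes in Math.* 1180.

Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* 82.
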